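# Polynomial-Time Selection and Prediction with Highly Correlated Predictors under a Known Product Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees for tractable variable selection methods, including the Mnet, deteriorate as the predictors become more correlated. We show that most of this loss is avoidable when the regression coefficients are independent with known distributions and the errors are Gaussian with known variance $\sigma^2$. Apart from a second moment bound, the distributions are arbitrary and may be discrete. Let $k\ge1$ be the expected number of nonzero coefficients, and fix $\nu>0$. We construct an estimator whose prediction risk is at most $\sigma^2k^{1+\nu}/n$, up to logarithmic factors, for every standardized design. A companion procedure selects exactly the true variables with any prescribed probability, and hence returns the oracle ridge estimator. Up to logarithmic factors, it needs a known lower bound of order $\sigma k^{\nu}/\sqrt{nc_*}$ on the nonzero coefficients, where $c_*$ is the smallest sparse eigenvalue of order $k^{1+\nu}$. No bound on the sparse condition number is required. Both results are optimal up to $k^\nu$ and logarithmic factors. For fixed $\nu$, the running time is polynomial in the dimensions and the signal-to-noise ratio, although the exponents are too large for practical use.

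*Key words and phrases:* Computational complexity, correlated predictors, fast rate, oracle ridge estimator, product prior, variable selection.

## 1. Introduction

Penalized methods such as the LASSO (Tibshirani (1996)), the SCAD (Fan and Li (2001)) and the MCP (Zhang (2010)) are well understood when small sets of predictors are far from collinear. The elastic net of Zou and Hastie (2005) and the Mnet of Huang et al. (2016) add a ridge term in order to cope with strong correlation. Huang et al. (2016) gave conditions under which the Mnet equals the oracle ridge estimator, the ridge fit on the true variables. Their conditions still tie the sparsity and the signal strength to the conditioning of the design, and the ridge parameter is limited by the bias it creates.

Exhaustive search is much less sensitive to correlation. With $k$ nonzero coefficients among $p$, its prediction risk is of order $\sigma^2k\log p/n$ for every design (Birgé and Massart (2001)). It selects correctly when the coefficients exceed about $\sigma/\sqrt{nc_*}$, where $c_*$ is a smallest sparse eigenvalue; see Wainwright (2009). In contrast, the design-free bound for the LASSO is the slow rate $\sigma\|\beta\|_1\sqrt{\log p/n}$. The selection theorem of Zhang (2010) needs coefficients of order at least $\sigma/(c_*\sqrt n)$, and it needs eigenvalue bounds on sets larger than $k$ by the sparse condition number. Zhang, Wainwright and Jordan (2014, 2017) showed that a gap in the worst-case prediction risk is unavoidable for tractable estimators with sparse output, under a complexity assumption, and for local minima of separable penalties.

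One can ask whether the gap persists for a worst-case design and random coefficients. Candès and Plan (2009) obtained the fast rate for a random support with random signs, under conditions on the coherence and norm of the design. Kumar et al. (2025) sampled spike-and-slab posteriors under a restricted isometry condition. The closest work is that of Chandrasekaran, Meka and Stavropoulos (2025), who allow an essentially arbitrary design, a random support and arbitrary coefficients with $\|X\beta\|^2\le n$. Their prediction bound is $\sigma k^2/\sqrt n$ up to logarithmic factors, which is a slow rate and is quadratic in $k$.

In this paper the coefficients are independent with known distributions. For every fixed $\nu>0$, we obtain in polynomial time the rate $\sigma^2k^{1+\nu}/n$ for every standardized design, and exact selection at signal strength $\sigma k^\nu/\sqrt{nc_*}$, both up to logarithmic factors. The coefficients need not have densities or be symmetric. For example, each may take only the values 0 and 1.

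The method is a matching pursuit (Mallat and Zhang (1993)) whose directions and thresholds are fixed before the response is seen. As in Kelner et al. (2023) and Chandrasekaran, Meka and Stavropoulos (2025), a small subspace is first set aside. The main difficulty is that a pursuit destroys the independence that makes its first steps succeed. We choose the thresholds so that the true variables become entangled only in groups of bounded size, and we show that the groups interact weakly at every scale.

Section 2 defines the pursuit, and Section 3 applies it to regression data. Section 4 states the prediction and selection theorems, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2. The pursuit estimator

### 2.1. A reduced problem

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_U$ for the projection on a subspace $U$. Fix integers $m\ge10$ and $L\ge L_0(m)$, and a real number $W\ge1$. The constant $L_0(m)$ is large enough that factors depending only on $m$ can be absorbed into powers of $L$. We do this without further comment.

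We are given a finite set $\mathcal A$ of *atoms*, with vectors $v_a\in\mathbb R^n$ and numbers $\pi_a\in(0,1]$, such that
$$\max\{n,\ |\mathcal A|,\ W,\ \|v_a\|,\ 1/\pi_a\}\le e^{L/(20m)}\quad\text{for all }a.\tag{2.1}$$
Let $\kappa=\max(1,\sum_a\pi_a)$ and $\pi(A)=\prod_{a\in A}\pi_a$. We observe
$$Y=\sum_{a\in S}\eta_av_a+R\eta.\tag{2.2}$$
Here $S\subseteq\tilde S\subseteq\mathcal A$ are random sets, the events $\{a\in\tilde S\}$ are independent with probabilities at most $\pi_a$, and $R$ is a random matrix. The vector $\eta$, indexed by a finite set containing $\mathcal A$, consists of independent uniform signs and is independent of $(\tilde S,S,R)$. Put
$$w=\frac1{WL^7},\qquad \zeta=\frac{w}{L^{14}},\qquad \delta^2=\frac{\zeta^4}{L},\qquad \alpha=\frac{2L}{w}.$$

### 2.2. Construction of the tests

This construction is deterministic and does not use $Y$. It maintains a decreasing subspace $\mathcal E$, initially $\mathbb R^n$, and a collection of *templates*. A template $g$ has a set $A_g$ of atoms, an integer *order* $h_g\le m$, and a finite symmetric set $Z_g\subset\mathcal E$ of *states*. The states are the residuals that these atoms may leave during the pursuit. The *weight* of $g$ is $\mu_g=\pi(A_g)W^{h_g}$. Initially there is one template for each atom, with $A_g=\{a\}$, $h_g=1$ and $Z_g=\{\pm v_a\}$.

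The construction proceeds in *levels*. The scale $\Delta$ starts at $\max_a\|v_a\|$ and is halved after each level, and we stop when $\Delta<L/\zeta$. Thus there are at most $L$ levels. Within a level, states are measured in units of $\Delta$, and they start with norm at most 1. At the start of a level, each template receives a *list* $\mathcal V_g$ consisting of its states, and we set $F=\sum_g\mu_g\sum_{v\in\mathcal V_g}vv'$. The following steps are then repeated.

*Step 1.* While $\Pi_{\mathcal E}F\Pi_{\mathcal E}$ has an eigenvalue above $\delta^2$, remove a corresponding eigenvector from $\mathcal E$. Project all states on $\mathcal E$. If all states now have norm at most $1/2$, end the level.

*Step 2.* Take a state $z$ with $\|z\|>1/2$ and let $u=z/\|z\|$. Say that $g$ *touches* $u$ if $|u'v|\ge\zeta$ for some $v\in\mathcal V_g$. Let $s_g=\max_{z\in Z_g}|u'z|$ and
$$G(s)=\sum_{g\text{ touching }u}\mu_g\,\#\{z\in Z_g:|u'z|\ge s\}.$$

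*Step 3.* Let $s_*$ minimize $s^{-1}\log\{\zeta^2/G(s)\}$ over those $s>0$ with $G(s)>0$. Put $\theta=s_*-w$ and store the *test* $(u,\theta,\Delta)$.

*Step 4.* For a vector $z$, let $z^-=z-\theta\,\mathrm{sgn}(u'z)u$ and
$$\mathcal T(z)=\begin{cases}\{z\},&|u'z|<\theta-w,\\ \{z,z^-\},&\theta-w\le|u'z|<\theta+w,\\ \{z^-\},&|u'z|\ge\theta+w.\end{cases}$$
In the middle case, $z$ is called *ambiguous*. The map $\mathcal T$ acts on sets by taking unions. Perform the following two operations, both on the templates as they were before this step.

- *Updating.* If $s_g\ge\theta-w$, replace $Z_g$ by $\mathcal T(Z_g)$ and append $\theta u$ to $\mathcal V_g$. If no state was ambiguous, the update is *plain*. Otherwise, increase $h_g$ by one and regard the result as a new template that replaces $g$.
- *Merging.* For each family of two or more touching templates with disjoint atom sets and $\sum s_g\ge\theta-w$, add a new template. It has atom set $\bigcup A_g$, order $1+\sum h_g$, and states $\mathcal T(\sum Z_g)$, where $\sum Z_g$ is the set of sums. Its list is the concatenation of the lists, followed by $\theta u$.

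A new template of order above $m$ *overflows* and is discarded. Add to $F$ the matrix $\mu_g\theta^2uu'$ for each plain update, and $\mu_g\sum_{v\in\mathcal V_g}vv'$ for each new template that is kept.

The purpose of Step 3 is to make a large score far more likely to come from one group of atoms, well above the threshold, than from a borderline group or from several groups together.

### 2.3. The pursuit

Let $(u_t,\theta_t,\Delta_t)$, $1\le t\le T$, be the tests, and let $\ell(x)=1/(1+e^{-x})$. Start from $Y_1=Y$. At test $t$, compute the score $u_t'Y_t/\Delta_t$. With probability
$$\ell\big(\alpha\{|u_t'Y_t|/\Delta_t-\theta_t\}\big)$$
the test *fires*, and $Y_{t+1}=Y_t-\mathrm{sgn}(u_t'Y_t)\Delta_t\theta_tu_t$. Otherwise $Y_{t+1}=Y_t$. With $\mathcal E$ the final subspace of the construction, the output is
$$U=\mathcal E^\perp+\mathrm{span}\{u_t:\text{test }t\text{ fires}\}.$$

**Proposition 1.** *Under (2.1) and (2.2), there are at most $e^{L/8}$ tests, the total running time is $e^{O(mL)}$, and $\dim\mathcal E^\perp\le\kappa W^5L^{90}$. With probability at least $1-\kappa W^{-m}-e^{-L/2}-\mathrm P(\|R\|>L)$, the following hold.*

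*(i) At most $\kappa L^6$ tests fire.*

*(ii) $S$ can be partitioned into sets $A$ with $|A|\le m$ and $\mathrm{dist}(\sum_{a\in A}\eta_av_a,U)\le WL^{22}$.*

*(iii) $\mathrm{dist}^2(\sum_{a\in S}\eta_av_a,U)\le\kappa W^2L^{47}$.*

## 3. Computation

Consider the model $y=X\beta+\varepsilon$, where $X$ is a fixed $n\times p$ matrix with columns $x_j$. We use two conditions.

(A1) $\|x_j\|^2\le n$ for all $j$, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $\beta$, with $\sigma$ known.

(A2) $\beta_1,\ldots,\beta_p$ are independent with known distributions, and $\mathrm E\beta_j^2\le M^2\sigma^2$ for some $M\ge1$.

Let $k=\max\{1,\sum_j\mathrm P(\beta_j\ne0)\}$, and let $N$ be any integer with $N\ge8npM$. Let $\tilde\beta$ be an independent copy of $\beta$. Running time is counted in real arithmetic. We allow elementary functions, eigendecompositions, random draws including that of $\tilde\beta$, and evaluation of the distribution function of $|\beta_j-\tilde\beta_j|$.

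Rescale so that $\sigma=1$. Given $\nu>0$, take
$$m=\max(10,\lceil5/\nu\rceil),\qquad L=\max\{L_0(m),\lceil80m\log N\rceil\}.$$
Simulate $\tilde\beta$ and put $\gamma=\beta-\tilde\beta$. Then $Y=y-X\tilde\beta=X\gamma+\varepsilon$, and the coordinates of $\gamma$ are independent and symmetric. The atoms are the pairs $a=(j,i)$ with $1\le j\le p$ and $1\le i\le N^3$, and
$$v_a=\frac iN\,x_j,\qquad \pi_a=\min\{1,\ L\,\mathrm P(\lceil N|\gamma_j|\rceil=i)+N^{-4}\}.$$
Thus $\kappa\le3kL$, and (2.1) holds whenever $1\le W^m\le6kLN$.

A *run* with parameter $W$ applies the pursuit to $Y$. For fixed $\nu$, it takes time $N^{O(m^2)}$. The run *succeeds* if (i)–(iii) of Proposition 1 hold for
$$S=\{(j,\lceil N|\gamma_j|\rceil):\gamma_j\ne0\},$$
with the signs of the $\gamma_j$ as the $\eta_a$.

## 4. Prediction and selection properties

### 4.1. Prediction

Make one run for each $i=0,\ldots,\lceil\log_2N\rceil$, with $W_i=(3kL2^i)^{1/m}$. Give its output $U_i$ the cost
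$$c(U_i)=\dim\mathcal E_i^\perp+L\,(1+\text{number of fired tests}).$$
Add the candidate $\mathbb R^n$ with cost $n$. Let $\hat U$ minimize $\|Y-\Pi_UY\|^2+16c(U)$ among the candidates. Let $\hat\beta$ be a least squares solution for the response $X\tilde\beta+\Pi_{\hat U}Y$.

**Theorem 1.** *Suppose that (A1) and (A2) hold. For each $\nu>0$, the estimator $\hat\beta$ is computable in time polynomial in $N$, and*
$$\frac1n\mathrm E\|X\hat\beta-X\beta\|^2\le C_\nu\,\frac{\sigma^2k^{1+\nu}(\log N)^{92}}{n},$$
*where $C_\nu$ depends only on $\nu$. The expectation is over $\beta$, $\varepsilon$ and the randomization.*

No eigenvalue, coherence or minimum signal condition appears. The dependence on $k$ cannot be better than linear. Indeed, for an orthogonal design with $k$ coefficients uniform on $\{\pm\sigma/\sqrt n\}$ and the rest zero, the Bayes risk is a constant times $\sigma^2k/n$.

### 4.2. Selection

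Let $\mathcal O=\{j:\beta_j\ne0\}$. Let $c_*(d)$ be the smallest eigenvalue of $X_A'X_A/n$ over nonempty sets $A$ with $|A|\le d$. We add a third condition.

(A3) For a known $\beta_*>0$, almost surely $|\beta_j|\ge\beta_*$ for all $j\in\mathcal O$.

Let $q$ be the desired error probability. Following Rasines and Young (2023), draw $\tilde\varepsilon\sim N(0,I_n)$ and form $y\pm\tilde\varepsilon$, which are independent given $\beta$. Make one run with $y+\tilde\varepsilon$ in place of $y$ and with $W=(6kL/q)^{1/m}$. Enlarge its output to $V=U+\mathrm{span}\{x_j:\tilde\beta_j\ne0\}$, and let
$$\mathcal C=\{j:\mathrm{dist}(x_j,\ V+\mathrm{span}\,X_A)\le WL^{22}/\beta_*\text{ for some }A\not\ni j\text{ with }|A|<m\}.$$
Regress $y-\tilde\varepsilon$ on $X_{\mathcal C}$. Let $\hat{\mathcal O}$ consist of the variables whose coefficients exceed $\beta_*/2$ in absolute value.

**Theorem 2.** *Suppose that (A1)–(A3) hold. Let $\nu>0$, $8/N\le q<1$ and $\Lambda=C_\nu(k/q)^\nu(\log N)^{92}$, where $C_\nu$ depends only on $\nu$. The set $\hat{\mathcal O}$ is computable in time polynomial in $N$. If*
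$$n\,c_*(k\Lambda)\,\beta_*^2\ge\sigma^2\Lambda,\tag{4.1}$$
*then $\mathrm P(\hat{\mathcal O}\ne\mathcal O)\le q$. Hence, with probability at least $1-q$, ridge regression on $\hat{\mathcal O}$ equals the oracle ridge estimator for every value of the ridge parameter.*

The order $k\Lambda$ in (4.1) involves no condition number, and $c_*$ may be as small as a negative power of $n$.

The dependence on $c_*$ is the best possible. Suppose the columns have squared norm $n$ and form mutually orthogonal pairs, with correlation $1-c\ge0$ within each pair. Then $c_*(d)=c$ for $d\ge2$. Let $\beta_1$ and $\beta_2$, belonging to one pair, be uniform on $\{0,\beta_*\}$. With probability $1/2$ exactly one of them is nonzero, and the two possible means are $\beta_*\sqrt{2nc}$ apart. Any selector therefore errs with probability at least $\frac12\Phi(-\beta_*\sqrt{nc/2}/\sigma)$, where $\Phi$ is the standard normal distribution function. Consistency thus requires $nc\beta_*^2/\sigma^2\to\infty$.

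## 5. Discussion

Under a known product prior, correlation alone creates no polynomial gap between the guarantees of exhaustive search and those available in polynomial time. This covers discrete priors, for which exact cancellations among correlated columns can have substantial probability.

The results have three limitations. First, the exponents are large, so the procedure is not a practical competitor to the Mnet. Second, the bounds average over a known prior. They do not hold for every fixed $\beta$, and they do not cover the arbitrary coefficients allowed by Chandrasekaran, Meka and Stavropoulos (2025). Third, the factor $k^\nu$ is the price of limiting the groups to a bounded size. We do not know whether the second or third limitation can be removed.

## Appendix: Proofs

We use two standard facts.

(F1) Consider independent positive semidefinite random matrices of dimension at most $e^L$ and norm at most $r$. Their sum $\Sigma$ satisfies $\|\Sigma\|\le6\|\mathrm E\Sigma\|+4Lr$, except with probability $e^L2^{-4L}\le e^{-1.7L}$. This is the matrix Chernoff bound of Tropp (2012).

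(F2) Let the rows and columns of a matrix carry integer times in $[0,2^L)$, and suppose that an entry vanishes unless its row time exceeds its column time. If, for every $\tau$, the submatrix with row times $>\tau$ and column times $\le\tau$ has norm at most $c$, then the matrix has norm at most $Lc$. To see this, classify the entries by the highest binary digit at which the two times differ. Each class is a direct sum of parts of such submatrices (cf. Kwapień and Pełczyński (1970)).

The first lemma is a version, for finite alphabets, of results of Adhikari et al. (2024) and Anari et al. (2024) on the hypercube. Its proof uses the Bochner method of Boudou et al. (2006). Write $\xi^{ix}$ for $\xi$ with coordinate $i$ set to $x$.

**Lemma 1.** *Let $Q\propto e^H$ be a distribution on a finite product of sets, each of size at most $2^m$. Let $\mathcal H(\xi)$ be the matrix with entries*
$$\mathcal H_{ix,jx'}=H(\xi^{ix,jx'})-H(\xi^{ix})-H(\xi^{jx'})+H(\xi)$$
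*for $i\ne j$, and zero entries for $i=j$. If $\|\mathcal H(\xi)\|\le2^{-m}/20$ for all $\xi$, then every $f=\sum_if_i(\xi_i)$ satisfies*
$$Q(|f-\mathrm Ef|>t)\le2\exp\Big(-\frac{t^2}{4\sum_i\|f_i\|_\infty^2}\Big).$$

**Proof.** Let $f$ be arbitrary at first. Put $p_i(x)=Q(\xi_i=x\mid\xi_{-i})$, $\nabla_{ix}f=f(\xi^{ix})-f(\xi)$ and $\mathcal G_if=\sum_xp_i(x)\nabla_{ix}f$. Then
$$\mathcal D:=\sum_i\mathrm E\,\mathrm{Var}(f\mid\xi_{-i})=\sum_i\mathrm E(\mathcal G_if)^2=-\sum_i\mathrm Ef\mathcal G_if=\tfrac12\mathrm E\sum_{i,x}p_i(x)(\nabla_{ix}f)^2.$$

For $i\ne j$, condition on the other coordinates. Let $1+r_{ij}(x,x')$ be the ratio of the joint law of $(\xi_i,\xi_j)$ to the product of its marginals. The weight $Q(\xi)p_i(x)p_j(x')\{1+r_{ij}(x,x')\}$ is unchanged when $\xi_i$ and $x$ are exchanged, and also when $\xi_j$ and $x'$ are exchanged. Averaging $\nabla_{ix}f\,\nabla_{jx'}f$ over these exchanges gives one quarter of the squared second difference of $f$. Therefore
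$$\mathrm E\,\mathcal G_if\,\mathcal G_jf\ge-\mathrm E\sum_{x,x'}p_i(x)p_j(x')r_{ij}(x,x')\nabla_{ix}f\,\nabla_{jx'}f.\tag{A.1}$$

The joint law is proportional to $p_i(x)p_j(x')\exp(\mathcal H_{ix,jx'})$. Let $d_{ij}=\max_{x,x'}|\mathcal H_{ix,jx'}|\le1/20$, and let $\bar{\mathcal H}$ be $\mathcal H$ with each block centered under both $p_i$ and $p_j$. Hoeffding's lemma gives $|\log(1+r_{ij})-\bar{\mathcal H}_{ix,jx'}|\le d_{ij}^2$. Also $|\log(1+r_{ij})|\le4d_{ij}$, so $|r_{ij}-\bar{\mathcal H}_{ix,jx'}|\le10d_{ij}^2$.

After weighting by $\sqrt{p_i(x)p_j(x')}$, centering is multiplication by an orthogonal projection on each side. Moreover $\sum_jd_{ij}^2\le2^m\|\mathcal H\|^2$. Hence the matrix with off-diagonal blocks $\sqrt{p_i}\,r_{ij}\sqrt{p_j}$ has norm at most $\|\mathcal H\|+10\cdot2^m\|\mathcal H\|^2\le1/4$. Summing (A.1) gives $\mathrm E(\sum_i\mathcal G_if)^2\ge\mathcal D/2$. The nonzero eigenvalues of $-\sum_i\mathcal G_i$ are thus at least $1/2$, and $\mathrm{Var}f\le2\mathcal D$.

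For additive $f$, this yields $\mathrm{Var}f\le2\sum_i\|f_i\|_\infty^2$. The same bound holds with $H+\lambda f$ in place of $H$, because $\mathcal H$ is unchanged. Integrating twice in $\lambda$ gives $\log\mathrm Ee^{\lambda(f-\mathrm Ef)}\le\lambda^2\sum_i\|f_i\|_\infty^2$, and the result follows. □

**Lemma 2.** *Throughout the construction, $|Z_g|\le2^{h_g}$, states have norm at most $m$, lists have at most $L^3$ entries, and $1/(2L)\le\theta-w<\theta\le m$. Every template with $s_g\ge\theta-w$ touches $u$. The new templates, including those that overflow, have total weight at most $\kappa W$. There are at most $e^{L/8}$ tests and at most $e^{L/8}$ kept templates, and $\dim\mathcal E^\perp\le\kappa W^5L^{90}$.*

**Proof.** We argue by induction over the tests.

*The threshold.* Every state is the projection of a combination of list entries with coefficients in $\{0,\pm1\}$. Hence a template that does not touch $u$ has $s_g\le L^3\zeta<1/(2L)$. Since $F$ dominates $\sum_g\mu_g\sum_{v\in\mathcal V_g}vv'$, Step 1 gives
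$$G(0)\le2^m\delta^2/\zeta^2\le\zeta^2/e.$$
All kept templates have weight at least $e^{-L/20}$, so $G(1/2)\ge e^{-L/20}$. The minimum in Step 3 is attained at a jump of $G$. Call its value $b$, and put $\omega=G(s_*)$. Then $b\le L$, $bs_*\ge1$, and
$$G(s)\le\zeta^2e^{-bs}\quad\text{for all }s\ge0,\text{ with equality at }s_*.\tag{A.2}$$
Thus $1/L\le s_*\le m$, which gives the bounds on $\theta$.

*States and lists.* The map $\mathcal T$ does not increase norms, and it lowers $\|z\|^2$ by at least $\theta^2\ge1/(4L^2)$ when $|u'z|\ge s_*$. The bounds on the number and the norm of the states follow from Step 4. Within a level, a template has at most $2m$ ancestors, and each undergoes at most $4\cdot2^mm^2L^2$ plain updates. Its list therefore has at most $L^3$ entries.

*New weight.* By (A.2), the templates with an ambiguous state have total weight at most
$$G(s_*-2w)-G(s_*)\le(e^{2Lw}-1)\omega\le4Lw\omega.$$
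Also
$$\chi:=\sum_{g\text{ touching }u}\mu_ge^{bs_g}\le G(0)+b\int_0^me^{bs}G(s)\,ds\le\zeta^2(1+mL)\le1.$$
A merged template has weight $W\prod\mu_g$. The merged templates therefore have total weight at most
$$We^{-b(s_*-2w)}\sum_{r\ge2}\chi^r/r!\le2W\zeta^2(1+mL)^2\omega.$$
Altogether the test creates weight at most $4WLw\omega+2W\zeta^2(1+mL)^2\omega\le\omega/L^5$.

*Termination.* Consider the energy $\sum_g\mu_g\sum_{z\in Z_g}\|z\|^2$. Step 1 does not increase it, and a test lowers it by at least $\theta^2\omega-2^mm^2\omega/L^5\ge\omega/(5L^2)$. If a level starts with total weight $\mu$, its initial energy is at most $2^m\mu$. Hence $\sum\omega\le L^3\mu$ over the level, and the weight created in it is at most $\mu/L^2$.

The initial weight is at most $\kappa W$, and $(1+L^{-2})^L\le2$. This proves the bound on the new weight. Since every $\omega$ and every $\mu_g$ is at least $e^{-L/20}$, the bounds on the numbers of tests and templates follow from (2.1).

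Finally, $\mathrm{tr}F\le2\kappa Wm^2L^3$ in each level. The matrix $F$ only increases during a level, and the removed vectors are orthonormal, so at most $\mathrm{tr}F/\delta^2$ of them are removed. Summing over levels gives $\dim\mathcal E^\perp\le2m^2\kappa W^5L^{89}$. □

For the next lemma, number the tests within a level from 1, and let $\mathcal E_t$ be the subspace in force at test $t$. A *record* $i$ of the level consists of a vector $v_i$, a time and an atom set $A_i$.

- At time 0 there is a record $(\Pi_{\mathcal E_1}z,0,A_g)$ for each starting template $g$ and each $z\in Z_g$.
- At time $t\ge1$ there is a record $(\theta_tu_t,t,A_g)$ for each kept template that is updated or created by test $t$.

A level has at most $e^{L/3}$ records. A family of records is *admissible* if its atom sets are disjoint subsets of $\tilde S$. Put $K_{ij}=v_i'v_j\,1\{|v_i'v_j|<m\zeta\}$.

**Lemma 3.** *With probability at least $1-e^{-L}$, the following holds in every level. For all disjoint families $I,J$ with $I\cup J$ admissible, and all tests $t$ of the level,*
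$$\|K_{IJ}\|\le L^2\zeta,\qquad\Big\|\sum_{i\in I}v_iv_i'\Big\|\le L^2,\qquad\sum_{i\in I}(u_t'v_i)^21\{|u_t'v_i|<\zeta\}\le10L\zeta^2.\tag{A.3}$$

**Proof.** Let $p_i=\pi(A_i)$ and $P=\mathrm{diag}(p_i)$. We first show that
$$\Big\|\sum_ip_iv_iv_i'\Big\|\le L\zeta^2.\tag{A.4}$$
The records of time 0 contribute at most $\delta^2$. Those of time $t$ have $\sum p_i\le G(0)+\omega/L^5\le\zeta^2$, so they contribute $a_ta_t'$, with $a_t\in\mathcal E_t$ and $\|a_t\|\le m\zeta$.

Decompose the columns of $(a_1,a_2,\ldots)$ along the spaces $\mathcal E_s\ominus\mathcal E_{s+1}$ and the last space of the level. The resulting matrix is block triangular, and its block diagonal has norm at most $m\zeta$. Step 1 gives $\|\Pi_{\mathcal E_{\tau+1}}(a_1,\ldots,a_\tau)\|\le\delta$ for each $\tau$. By (F2), the rest has norm at most $L\delta\le\zeta$. This proves (A.4).

It follows that $\sum_jp_j(v_i'v_j)^2\le m^2L\zeta^2$, and hence that $\sum_jp_j|v_i'v_j-K_{ij}|\le mL\zeta$. By (A.4) and the Schur test, $\|P^{1/2}KP^{1/2}\|\le2mL\zeta$.

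Suppose for now that $I$ and $J$ are independent, and that each contains record $i$ independently with probability $p_i$. Applying (F1) to $I$ gives
$$\|K_{I\cdot}P^{1/2}\|^2\le28m^2L^2\zeta^2,\qquad\max_j\|K_{Ij}\|^2\le10m^2L\zeta^2.$$
Applying it to $J$, given $I$, yields $\|K_{IJ}\|^2\le208m^2L^2\zeta^2$. The other two bounds in (A.3) follow from (F1) and (A.4). The failure probability, summed over records, tests and levels, is at most $e^{-L}$.

We pass to admissible families by the splitting argument of van den Berg and Kesten (1985). Treat the use of a record in $I$ and its use in $J$ as two items. For one atom $a$, replace the indicator of $a\in\tilde S$ by independent copies, one for each item containing $a$. Condition on all other indicators. A pair $(I,J)$ with disjoint atom sets uses $a$ at most once. So either a violating pair exists regardless of $a$, or one exists exactly when $a$ is present for some item in a certain set. The replacement cannot lower this probability.

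After all atoms are treated in this way, the items are present independently, with probabilities at most $p_i$. The left sides of (A.3) increase with $I$ and $J$, so the bound for the independent case applies. □

**Proof of Proposition 1.** Only families of at most $m$ templates need to be enumerated in Step 4. The deterministic assertions therefore follow from Lemma 2.

*The groups.* Given $S$, we follow a partition of $S$ into *groups*, each represented by a template. We start from the singletons. At a test, consider the groups that touch $u$. If their values $s_g$ sum to less than $\theta-w$, no group changes. Otherwise the test is *active*. A single touching group is then updated, and several touching groups are replaced by their merged template.

If this process reaches a template that overflows, its atom set lies in $\tilde S$. For a given such template, this has probability at most its weight times $W^{-m-1}$. By Lemma 2, the total probability is at most $\kappa W^{-m}$. By (F1), $|S|\le10\kappa L$ except with probability $e^{-L}$. From now on, fix $(\tilde S,S,R)$ such that there is no overflow, $|S|\le10\kappa L$, $\|R\|\le L$, and (A.3) holds.

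Call each final group a *site*, and make each remaining coordinate of $\eta$ a site by itself. An active test $t$ belongs to one site $j(t)$. It is *critical* if it creates a new group template, so a site has at most $m$ critical tests. In any level, the groups of a site have at most $mL^3$ records. Hence the records of all groups in a level can be divided into $mL^3$ classes, each containing at most one record from each site. Every such class is admissible.

*An ideal process.* A *history* of a site specifies its signs, together with the choice between $z$ and $z^-$ whenever the total state $z$ of the touching groups is ambiguous. Such choices occur only at critical tests, so a site has at most $2^m$ histories. A history determines, through $\mathcal T$, the states of the groups of that site at all times. For a collection $\xi$ of histories, one for each site, let $z_t$ be the total state of the touching groups just before test $t$, and let
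$$I_t(\xi)=u_t'\Big(\sum_{\text{groups not touching }u_t}z\ +\ R\eta/\Delta_t\Big).$$
This is a sum of functions of single sites.

Define a law $Q$ for $\xi$ as follows. Draw the signs uniformly. Then, in time order, resolve each ambiguous $z_t$ in favor of $z_t^-$ with probability
$$\ell\big(\alpha\{|u_t'z_t|+\mathrm{sgn}(u_t'z_t)I_t-\theta_t\}\big).\tag{A.5}$$
Reversing all signs preserves $Q$. Hence every $I_t$ and every state has mean zero.

Let $J_t$ be $\alpha$ times the part of $I_t$ that comes from sites other than $j(t)$. Then $Q\propto e^H$, where
$$H(\xi)=\sum_{t\text{ critical}}\psi_t(\xi_{j(t)},J_t(\xi)).$$
Each function $\psi_t(x,\cdot)$ is either zero or of the form $\log\ell(c\pm\cdot)$. Its Taylor coefficients of positive order, at any real point, are at most 1 in absolute value. This follows from Cauchy's estimate, since $|(1+e^z)^{-1}|\le1$ for $|\mathrm{Im}\,z|\le1$.

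*The sites interact weakly.* Fix $\xi$. Let $B$ be the matrix with entries $B_{t,jx}=J_t(\xi^{jx})-J_t(\xi)$, for critical $t$. We claim that
$$\|B\|\le\rho:=6/L^2.\tag{A.6}$$

Consider the rows from one level, and identify a critical test with the record of the group it creates. At test $t$, the total state of a site $j$ is the projection of $\sum_ic_i(\xi_j)v_i$. The sum is over the records of the site with times before $t$, and the $c_i\in\{0,\pm1\}$ do not depend on $t$. If $j\ne j(t)$, no group of site $j$ touches $u_t$, so $\theta_tu_t'v_i=K_{ti}$ for these records. The contribution of the states to $B$ is therefore
$$\alpha\,\mathrm{diag}(1/\theta_t)\,\tilde KC.$$
Here $\tilde K$ keeps the entries $K_{ti}$ for which $i$ precedes $t$ and belongs to another site. The matrix $C$ is block diagonal by site, with entries $c_i(x)-c_i(\xi_j)$. Thus $\|C\|\le2(m2^mL^3)^{1/2}\le L^2$.

To bound $\tilde K$, first drop the restriction on times. Divide the rows into $m$ classes and the columns into $mL^3$ classes, each with at most one member from each site. We use the decoupling device familiar from random subdictionaries (Tropp (2008)). Split the sites at random into two halves, and keep the rows from the first half and the columns from the second. For a given pair of classes, the result has norm at most $L^2\zeta$ by (A.3), and its expectation is one quarter of the matrix of interest. Summing over pairs of classes gives the bound $4m^2L^5\zeta\le L^6\zeta$. Restoring the restriction on times by (F2) gives $\|\tilde K\|\le L^7\zeta$. The states thus contribute at most $2\alpha\zeta L^{10}$.

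For the contribution of $R\eta$, the second bound in (A.3) shows that the matrix with rows $u_t'$ has norm at most $2mL^2$. Also $\|R\|/\Delta_t\le\zeta$, and the block diagonal matrix of sign changes has norm at most $L$. Deleting the blocks with $j=j(t)$ at most doubles the norm. This contribution is therefore at most $4m\alpha\zeta L^3$. Summing over levels gives $\|B\|\le3\alpha\zeta L^{11}$, which is (A.6).

Now expand the second differences of $H$ at two sites $i\ne j$. Let $B^{\circ r}$ denote the entrywise power, so that $\|B^{\circ r}\|\le\rho^r$. The tests with $j(t)\notin\{i,j\}$ contribute the off-diagonal blocks of
$$\sum_{r,s\ge1}\binom{r+s}{r}(B^{\circ r})'D_{r+s}B^{\circ s},$$
where the $D_{r+s}$ are diagonal matrices of Taylor coefficients. This part has norm at most $2\sum_{r\ge2}(2\rho)^r\le16\rho^2$.

The tests with $j(t)=i$ contribute $\sum_{r\ge1}C_rB^{\circ r}$. Here $C_r$ is block diagonal, with blocks of size at most $2^m\times m$ whose entries are differences of two Taylor coefficients. The tests with $j(t)=j$ contribute the transpose. Hence
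$$\|\mathcal H(\xi)\|\le16\rho^2+8(m2^m)^{1/2}\rho\le2^{-m}/20,$$
and Lemma 1 applies to $Q$.

*The pursuit follows the ideal process.* Write $I_t=\sum_jf_j(\xi_j)$. By the Cauchy–Schwarz inequality within sites and the last bound in (A.3),
$$\sum_j\|f_j\|_\infty^2\le2(mL^3)^2\cdot10L\zeta^2+2m\zeta^2\le L^8\zeta^2.$$
Lemma 1 gives $Q(|I_t|>w/2)\le e^{-L}$ for every test $t$.

Run the pursuit and the ideal process with the same signs and with the same uniform random variable at each test. Except with probability $3Te^{-L}$, all these variables lie in $(e^{-L},1-e^{-L})$ and all $|I_t|\le w/2$. On this event the two processes agree, by induction on $t$. Indeed, if they agree before test $t$, the score equals $u_t'z_t+I_t$, and there are three cases.

- If $|u_t'z_t|<\theta_t-w$, the firing probability is at most $e^{-L}$.
- If $|u_t'z_t|\ge\theta_t+w$, it is at least $1-e^{-L}$.
- Otherwise it equals (A.5).

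In the last two cases the score has the sign of $u_t'z_t$.

Only active tests fire on this event, and there are at most $|S|mL^4$ of them. This proves (i). In the original units, the final state $z_j$ of a final group $A$ has norm at most $L/\zeta=WL^{22}$, and $\sum_{a\in A}\eta_av_a-z_j\in U$. This proves (ii). Finally, apply Lemma 1 to each coordinate of $\sum_jz_j$. Except with probability $2ne^{-L}$,
$$\Big\|\sum_jz_j\Big\|^2\le4L\sum_j\sum_x\|z_j(x)\|^2\le4L|S|2^mW^2L^{44},$$
where $x$ runs over the histories of site $j$. This proves (iii). The exponentially small failure probabilities sum to at most $e^{-L/2}$. □

**Lemma 4.** *Suppose that the errors have variance 1 or 2 and that $1\le W^m\le6kLN$. Then a run succeeds with probability at least $1-3kLW^{-m}-2/N$.*

**Proof.** For each $j$, take a Poisson number, with mean $L$, of independent copies of $|\gamma_j|$, the first being $|\gamma_j|$ itself. Let $\tilde S$ be the set of atoms obtained by rounding these copies. By Poisson thinning, the events $\{a\in\tilde S\}$ are independent with probabilities at most $\pi_a$.

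Replace $\gamma_j$ by zero if its Poisson number is zero or if $|\gamma_j|>N^2$. This changes the data with probability at most $pe^{-L}+2pM^2/N^4\le1/N$, and it ensures that $S\subseteq\tilde S$.

By symmetry of $\gamma$ and of the errors, (2.2) now holds. The nonzero columns of $R$ are the rounding errors $(|\gamma_j|-\lceil N|\gamma_j|\rceil/N)x_j$ and the coordinate vectors multiplied by the absolute errors. Thus $\|R\|$ is at most 1 plus the largest absolute error, and $e^{-L/2}+\mathrm P(\|R\|>L)\le1/N$. Proposition 1 completes the proof. □

**Proof of Theorem 1.** The selection among candidates is analyzed as in Birgé and Massart (2001). Let $f=X\gamma$. The possible candidates, indexed by the run and the set of fired tests, form a deterministic family with $c(U)\ge\max(1,\dim U)$ and $\sum_Ue^{-c(U)}\le1$. Put
$$Z=\max_U\{\|\Pi_{U+\mathrm{span}(f)}\varepsilon\|^2-8c(U)\}_+.$$
Since $\mathrm E\exp(\chi^2_d/4)=2^{d/2}$, we have $\mathrm Ee^{Z/4}\le2$, and so $\mathrm EZ\le3$.

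Let $\hat f=\Pi_{\hat U}Y$. For any realized candidate $U$, the definition of $\hat U$ gives
$$\|\hat f-f\|^2+16c(\hat U)\le\|\Pi_Uf-f\|^2+16c(U)+2\varepsilon'(\hat f-f)-2\varepsilon'(\Pi_Uf-f).$$
For $v\in U$ we have $2|\varepsilon'(v-f)|\le\frac12\|v-f\|^2+16c(U)+2Z$, and likewise for $\hat U$. Hence
$$\|\hat f-f\|^2\le3\,\mathrm{dist}^2(f,U)+64c(U)+8Z.\tag{A.7}$$

Rounding changes $f$ by at most $p\sqrt n/N\le1$. So if run $i$ succeeds, the first two terms on the right of (A.7), for $U=U_i$, sum to at most
$$200\kappa W_i^5L^{90}\le k^{1+\nu}L^{92}2^{i/2}.$$
By Lemma 4, run $i$ fails with probability at most $5\cdot2^{-i}$. Apply (A.7) to the first successful run, or to $\mathbb R^n$ if there is none. This gives
$$\mathrm E\|\hat f-f\|^2\le k^{1+\nu}L^{92}\sum_{i\ge0}10\cdot2^{-i/2}+\frac{320n}{N}+24.$$
Finally, $X\hat\beta-X\beta$ is the projection of $\hat f-f$ on the column space of $X$, and $L\le C_\nu\log N$. □

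**Proof of Theorem 2.** Computing $\mathcal C$ requires at most $p^m$ projections, so the running time is polynomial. Choose $C_\nu$ so that $\Lambda\ge(k/q)^\nu L^{92}$. Put
$$c=c_*(k\Lambda),\qquad r=WL^{22}/\beta_*,\qquad d=\lceil4kW^5L^{91}\rceil.$$
Then $4md\le k\Lambda$, and (4.1) gives $nc>2r^2$. By Lemma 4 and (F1), except with probability $q/2+2/N+e^{-L}$, the run succeeds and $\tilde\beta$ has at most $6k+4L$ nonzero entries. On this event $\dim V\le d$.

We first show that $\mathcal O\subseteq\mathcal C$. Let $j\in\mathcal O$. If $\tilde\beta_j\ne0$, then $x_j\in V$. Otherwise $\gamma_j=\beta_j$, and $S$ contains an atom whose vector is $x_j$ times a number that is at least $\beta_*$. The other atoms of its group come from other columns. Proposition 1(ii) then gives $j\in\mathcal C$.

Next we show that $|\mathcal C|<4md$. For each $j\in\mathcal C$ there is a vector $h^j$ with at most $m$ nonzero entries such that $h^j_j=1$ and $\mathrm{dist}(Xh^j,V)\le r$. Join $j$ to the other members of $\mathcal C$ in the support of $h^j$. Every subgraph has average degree at most $2(m-1)$, so the graph can be colored with $2m$ colors.

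If $|\mathcal C|\ge4md$, there is an independent set of size $2d$. The matrix $\Gamma$ whose columns are the corresponding $h^j$ contains an identity matrix of order $2d$, and it has at most $2md$ nonzero rows. All $2d$ singular values of $X\Gamma$ are therefore at least $\sqrt{nc}$. Since $\dim V\le d$, the squared distances of the columns of $X\Gamma$ from $V$ sum to at least $dnc$. They also sum to at most $2dr^2$, which is a contradiction.

The errors in $y-\tilde\varepsilon$ are independent of $(\beta,\mathcal C)$. Given $\beta$ and a set $\mathcal C\supseteq\mathcal O$ of size less than $4md$, the least squares coefficients are normal, with means $\beta_j$ and variances at most $2/(nc)$. The probability that one of them is off by $\beta_*/2$ or more is at most $2pe^{-\Lambda/16}$. The total failure probability is thus at most $q/2+3/N\le q$. □
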